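# How large can a parametric guide be? Statistical and computational thresholds in varying coefficient models

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametrically guided estimation rests on the principle that estimating the guide costs nothing compared with estimating its nonparametric correction. We study how large the guide may be before this principle fails. The setting is a varying coefficient model with identity link, bounded error variance and a smooth, well conditioned design. The guides form an arbitrary bounded linear family of dimension $m=n^\mu$. Their additive and multiplicative corrections have Hölder smoothness $s$, and both guides and corrections may vanish. Uniformly over guide families and up to logarithmic factors, the rate $n^{-2s/(2s+1)}$ is attainable exactly when $\mu\le 1/(2s+1)$. For $s\le1$ we attain it in polynomial time throughout this range. For $1<s\le2$ we attain it in polynomial time when $\mu\le1/(4s+2)$, and we show that no larger exponent is possible if a partite version of the planted sparse vector problem is hard. That hypothesis is unproved, and we support it by a lower bound for low-degree polynomial tests. Thus, for twice differentiable corrections, the statistical limit is $n^{1/5}$ guide parameters and, under the hypothesis, the computational limit is $n^{1/10}$.

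**Keywords:** computational lower bounds; minimax risk; multiplicative correction; parametrically guided estimation; varying coefficient model

## 1. Introduction

A researcher who wants to estimate a regression curve often knows something about its shape. Guided estimation uses this knowledge by fitting a member of a parametric family and repairing what it misses with a smooth correction, which is either added to the guide or multiplied by it. Much of the appeal of the method is that the guide appears to be free: the result is as accurate as if the guide had been known. In this paper we ask how rich the family can be while this remains true, for an estimator that can be computed.

The idea goes back to Hjort and Glad (1995) for densities and Glad (1998) for regression. It was extended to more general corrections by Martins-Filho, Mishra, and Ullah (2008), to quasi-likelihood by Fan, Wu, and Feng (2009), and to additive models by Fan, Maity, Wang, and Wu (2013). Davenport, Maity, and Wu (2015) brought it to the varying coefficient models of Hastie and Tibshirani (1993). They proved that estimating an additive guide leaves the limit distribution unchanged, and stated that the multiplicative case is similar. Lee, Mammen, Nielsen, and Park (2020) studied how best to fit the parametric part. Li and Zhang (2026) and Zhou (2026) obtained minimax results when the guide is a given black-box predictor.

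In these results the guide is given or has fixed dimension. Zeros are also a recognized difficulty for the multiplicative correction. Fan et al. (2009, Remark 1) exclude them, and Davenport et al. (2015) drop that correction from their binary example because of division by zero.

With many parameters and with zeros allowed, the product of guide and correction is a nonconvex bilinear model that can be arbitrarily ill conditioned. A search over guides takes time exponential in their dimension $m$. Fitting a separate guide in each smoothing window is fast, but it multiplies the variance by $m$. Related bilinear models have been analysed assuming access to a global optimizer (Du et al. 2021), a random sensing design (Cambareri and Jacques 2016), or a starting value that is accurate relative to the condition numbers (Zhang et al. 2023). None of these is available for a general guide family.

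Our main contribution is to locate the largest exponent $\mu$ for which a guide with $m=n^\mu$ parameters is free. Here "free" means that the rate $n^{-2s/(2s+1)}$ for corrections of smoothness $s$ is retained up to a factor $n^{o(1)}$, in the worst case over guide families. For the identity link, under conditions (C1)–(C3) below, the answer is as follows.

| Smoothness | All estimators | Polynomial-time estimators |
|---|---|---|
| $0<s\le1$ | $1/(2s+1)$ | $1/(2s+1)$ |
| $1<s\le2$ | $1/(2s+1)$ | $1/(4s+2)$ |
| $s>2$ | $1/(2s+1)$ | between $1/\{\lceil s\rceil(2s+1)\}$ and $1/(4s+2)$ |

The impossibility of exceeding $1/(4s+2)$ is conditional on Hypothesis P in Section 3. Everything else in the table is unconditional. The second row includes $s=2$, the usual assumption for guided local linear smoothing. To our knowledge, no polynomial-time estimator was previously known to retain the rate over this class for any $\mu>0$.

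Section 2 describes the model, the estimator and its risk. Section 3 gives the computational lower bound and the resulting thresholds. Section 4 discusses their scope, and the proofs are in the Appendix.

## 2. Estimation with a Large Guide Family

### 2.1. Framework

We observe $n$ independent copies of $(\mathbf X,T,Y)$, where $\mathbf X=(1,X_1,\dots,X_q)^T$, $T\in[0,1]$ and

$$E(Y\mid \mathbf X,T)=\mathbf X^T\boldsymbol\theta(T),\qquad \theta_j=a_j+r_j\,g_j,\qquad g_j=\alpha_j^T\varphi,\qquad j=0,\dots,q. \tag{1}$$

The known map $\varphi:[0,1]\to\mathbb R^m$ defines the guide family. The parameters $\alpha_j$ and the corrections $a_j,r_j$ are unknown. The additive correction is the case $r_j=1$, the multiplicative correction is $a_j=0$, and the unguided model is $r_j=0$. Our estimator does not need to choose among them.

Put $p=\lceil s\rceil$. Let $\mathcal H(s,L)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,p-1$ are bounded by $L$, the last being Hölder with exponent $s-p+1$ and constant $L$. Fix $q$, $s>0$ and $L\ge1$, all known, and assume the following.

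**(C1)** The map $\varphi$ is measurable, $\sup_t\|\varphi(t)\|\le1$, and $m\le n$.

**(C2)** For each $j$, we have $a_j,r_j\in\mathcal H(s,L)$, $\sup_t|g_j(t)|\le1$ and $\|\alpha_j\|\le n$.

**(C3)** We have $\max_j|X_j|\le L$ and $\operatorname{var}(Y\mid\mathbf X,T)\le L$. For a known probability measure $\rho$ on $[0,1]$ and all Borel sets $B$,
$$E\{\mathbf X\mathbf X^T1(T\in B)\}=\int_B\Gamma\,d\rho,$$
where the unknown matrix function $\Gamma$ has entries in $\mathcal H(s,L)$ and eigenvalues in $[1/L,L]$.

When $\rho$ is Lebesgue measure, (C3) is a conventional smooth design condition. The guides need not be smooth, well conditioned or bounded away from zero. Write $\|f\|_\rho^2=\int\|f\|^2d\rho$ and
$$\mathcal R_{n,m}(\hat{\boldsymbol\theta})=\sup E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_\rho^2,$$
where the supremum is over all $\varphi$, $\rho$ and distributions satisfying (1) and (C1)–(C3). Constants $c,C$ depend only on $q,s,L$.

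A *polynomial-time estimator* is a randomized algorithm that fits and evaluates $\hat{\boldsymbol\theta}$ in a number of operations polynomial in $n$. The operations are real arithmetic, comparisons, symmetric eigendecompositions, and uniform or normal random draws. Constants depending only on the problem size may be precomputed. The algorithm may evaluate $\varphi$, and it may obtain the $\rho$-integrals over intervals of $t^i$, $t^i\varphi_l$ and $t^i\varphi_l\varphi_{l'}$. These integrals involve only known quantities.

### 2.2. The Guided Estimator

We treat each coefficient $\theta_j$ separately. The data are first reduced to local summaries, which are then pooled.

#### 2.2.1. Local Summaries

Divide $[0,1]$ into $K=\lceil n^{1/(2s+1)}\rceil$ equal cells $\mathcal T_k$ with centres $t_k$. In $L_2(\mathcal T_k,\rho)$, let $\psi_k^0$ be an orthonormal basis of the polynomials of degree less than $p$. Let $\psi_k$ complete it to an orthonormal basis of the span of these polynomials and their products with $\varphi_1,\dots,\varphi_m$. Pad $\psi_k$ with zeros to length $d=pm$, and set both bases to zero outside $\mathcal T_k$.

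From the first half of the sample, estimate the coefficients of $\Gamma$ in each basis $\psi^0_k$ by medians of means, with a number of groups of order $\log n$. Clip the eigenvalues of the resulting matrix function to $[1/L,L]$ and call it $\hat\Gamma$. Define the working response $Z=\{\hat\Gamma(T)^{-1}\mathbf X\}_jY$. There is a known constant $\sigma\ge1$ such that $E\{f(T)^2Z^2\mid\hat\Gamma\}\le\sigma^2\|f\|_\rho^2$ for every $f$.

Put $R=pLn^2$ and $J=\lceil(p+5)\log_2R\rceil$. From the second half, form $3J+1$ disjoint subsamples with independent Poisson sizes of mean $\nu=n/(12J+4)$. If too few observations are available, return zero. For each subsample and each cell compute
$$y_k=(\sigma\sqrt\nu)^{-1}\sum\psi_k(T)Z .$$
Section A.4 shows that, conditionally on $\hat\Gamma$ and outside an event of probability $O(1/n)$, these summaries obey the following model.

**Bilinear model.** For each $k\le K$ we observe $3J+1$ independent copies of a vector $y_k\in\mathbb R^d$, independently over $k$, with

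$$Ey_k=\vartheta_k=\sum_{i=1}^p r_{ki}A_{ki}\alpha+b_k,\qquad \operatorname{cov}(y_k)\preceq \mathrm{Id}. \tag{2}$$

The $d\times m$ matrices $A_{ki}$ are known and have operator norm at most one. The unknowns satisfy $\|\alpha\|\le1$, $|r_{ki}|\le R$ and $1+\|b_k\|^2\le B_k$. The numbers $B_k$ and $R\ge\max(2,K,m,d)$ are known, and $J=\lceil(p+5)\log_2R\rceil$.

#### 2.2.2. Pooling across Cells

The idea is simplest when $p=1$ and $b_k=0$. For two copies $y,y'$, the matrix $\langle y,y'\rangle\mathrm{Id}-yy'^T$ has mean $\|\vartheta\|^2\mathrm{Id}-\vartheta\vartheta^T$. This mean annihilates $A\alpha$ whatever the value of $r$, including zero, and its trace is proportional to the signal energy.

We add rescaled matrices of this kind to a quadratic form $H$. The value $\alpha^TH\alpha$ stays small, while $\log\det H$ grows in proportion to the signal not yet explained. Since $\log\det H$ cannot exceed order $m\log R$, little signal can remain unexplained.

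For general $p$ we use the relation $\vartheta\wedge A_1\alpha\wedge\cdots\wedge A_p\alpha=0$, which is linear in $\alpha^{\otimes p}$. The determinant potential is borrowed from the ellipsoid method (Grötschel, Lovász, and Schrijver 1988). Linearization by tensor powers is also a familiar device; see Johnston, Lovitz, and Vijayaraghavan (2023).

Let $P_V$ denote orthogonal projection onto $V$, and let $\Lambda^lV$ be the $l$th exterior power with its usual inner product. Write $\mathsf e_xw=x\wedge w$, and let $\iota_x$ be the adjoint of $\mathsf e_x$.

For each nonempty $I=\{i_1<\dots<i_l\}\subset\{1,\dots,p\}$ we maintain a positive definite matrix $H_I$ on $(\mathbb R^m)^{\otimes l}$, initially the identity. While working in cell $k$, define for each subspace $V\subset\mathbb R^d$
$$\mathcal A_{I,V}(z_1\otimes\cdots\otimes z_l)=P_VA_{ki_1}z_1\wedge\cdots\wedge P_VA_{ki_l}z_l,\qquad \Sigma_{I,V}=\mathcal A_{I,V}H_I^{-1}\mathcal A_{I,V}^T .$$
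The tuning constants are
$$\epsilon=2^{-J},\quad \gamma=2p^3J,\quad \kappa=\frac1{8\gamma J},\quad N=p2^pJ,\quad C_1=72+12p,\quad \eta=\frac1{4C_1N}.$$

Given a unit vector $Q\in\Lambda^lW$, order the eigenvectors of the quadratic form $x\mapsto\|\iota_xQ\|^2$ on $W$ by decreasing eigenvalue. The *chain* of $Q$ is $V_1\subset\dots\subset V_h=W$, where $V_i$ is spanned by the first $\min(2^{i-1},\dim W)$ eigenvectors. Its length satisfies $h\le J$.

Visit the cells in order, carrying the matrices $H_I$ from one cell to the next. On entering cell $k$ set $F=\mathbb R^d$, and perform $J$ rounds of the following three steps.

**Step 1 (split).** Add $\mathcal A_{I,F}^T\mathcal A_{I,F}$ to $H_I$ for every $I$, and set $W=F$. Go through the sets $I$ in order of decreasing size. For each $I$, go through $\lambda=1,\tfrac12,\dots,2\epsilon^{|I|}$. At stage $(I,\lambda)$, start with $U=\{0\}$ and repeat the following while $\|\Sigma_{I,W}\|>\lambda/2$.

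- Let $Q$ be a leading unit eigenvector of $\Sigma_{I,W}$, with chain $V_1,\dots,V_h$.
- If some $V_i$ has $\operatorname{tr}\Sigma_{I,V_i}\ge\kappa\lambda\dim V_i$, choose one. Replace $U$ by $U\oplus V_i$ and $W$ by $W\ominus V_i$.
- Otherwise make the following *cut*, discard the current splitting, and restart Step 1:
$$H_I\leftarrow H_I+\frac2\lambda\Big\{\mathcal A_{I,W}^TQQ^T\mathcal A_{I,W}-\gamma\sum_{i=1}^h\frac{\mathcal A_{I,V_i}^T\mathcal A_{I,V_i}}{\dim V_i}\Big\}. \tag{3}$$

A nonzero $U$ at the end of a stage is a *block* with label $(I,\lambda)$. When Step 1 finishes, $F$ is the orthogonal sum of at most $N$ blocks and a remainder $W$. A block is *large* if its dimension is at least $4B_k$.

**Step 2 (update).** Take three unused copies $y,y',y''$ of $y_k$. For each large block $U$, with label $(I,\lambda)$ and dimension $D$, put
$$u=\frac{P_Uy}{(D+\|P_Uy\|^2)^{1/2}},\qquad \omega_U=\frac{\kappa D}{\operatorname{tr}\Sigma_{I,U}},\qquad S_U=\omega_U\Sigma_{I,U}.$$
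Define $u'$ from $y'$ in the same way. On $\Lambda^{|I|}U$ let
$$\Omega_U=\tfrac12(\mathsf e_u^T\mathsf e_{u'}+\mathsf e_{u'}^T\mathsf e_u)-(4B_k/D)\,\mathrm{Id}.$$
Simultaneously for all large blocks, add $\eta\,\omega_U\mathcal A_{I,U}^T\Omega_U\mathcal A_{I,U}$ to the corresponding $H_I$.

**Step 3 (remove).** Remove from $F$ every block that is not large. For a large block $U$, let $U^0$ be spanned by the eigenvectors of the form $x\mapsto\|\iota_xS_U^{1/2}\|_F^2$ on $U$ with eigenvalue above $\kappa D/2$, where $\|\cdot\|_F$ is the Frobenius norm. Remove $U^0+\operatorname{span}(P_Uy'')$ from $F$. In each case, removal means passing to the orthogonal complement.

After the $J$ rounds, let $\hat\vartheta_k$ be the projection of the last unused copy of $y_k$ onto $F^\perp$. The guided estimator on $\mathcal T_k$ is
$$\hat\theta_j(t)=\psi_k^0(t)^T\Big\{\nu^{-1}\sum\psi_k^0(T)Z\Big\}+\sigma\nu^{-1/2}\psi_k(t)^T\hat\vartheta_k, \tag{4}$$
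clipped to $[-2L,2L]$, where the sum is over the last subsample. The procedure never divides by a guide.

### 2.3. Risk Properties

The first result is the benchmark when computation is unrestricted. It follows from standard arguments.

**Theorem 2.1.** *In model (1) under (C1)–(C3), for every $s>0$ and $n\ge2$,*
$$c\Big\{n^{-2s/(2s+1)}+\frac mn\Big\}\le\inf_{\hat{\boldsymbol\theta}}\mathcal R_{n,m}(\hat{\boldsymbol\theta})\le C\Big\{n^{-2s/(2s+1)}+\frac{m\log n}n\Big\}.$$

The main technical result concerns the pooling procedure.

**Theorem 2.2.** *In the bilinear model (2) with $p$ fixed, the procedure of Section 2.2.2 always terminates after a number of operations polynomial in $R$, and*
$$\sum_{k=1}^KE\|\hat\vartheta_k-\vartheta_k\|^2\le C_p(\log R)^4\Big(m^p+\sum_{k=1}^KB_k\Big).$$

**Theorem 2.3.** *In model (1) under (C1)–(C3), the estimator (4) runs in polynomial time and, for $n\ge2$,*
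$$\mathcal R_{n,m}(\hat{\boldsymbol\theta})\le C(\log n)^5\Big\{n^{-2s/(2s+1)}+\frac{m^{\lceil s\rceil}}n\Big\}.$$

**Remark 1.** Theorem 2.2 needs no incoherence condition, minimum signal strength or initial estimate, and $\alpha$ need not be identifiable. For $s\le1$, Theorem 2.3 matches the minimax risk up to logarithms for every $m\le n$. For $1<s\le2$ it has $m^2$ in place of $m$, and the next section examines this loss.

## 3. Optimal Guide Size

We use an average-case reduction, following the approach of Berthet and Rigollet (2013). Related planted problems were used to prove lower bounds for sparse linear prediction by Buhai, Ding, and Tiegel (2024) and Kelner et al. (2024).

Let $v\in\mathbb R^{KD}$ consist of $K$ independent groups of $D$ coordinates. Each group has exactly one nonzero entry. Its position and sign are uniform, its square is uniform on $[D/2,3D/2]$, and these three variables are independent. Let $M_0$ be a $KD\times m$ standard Gaussian matrix and $\beta$ a uniform unit vector in $\mathbb R^m$, with $v,M_0,\beta$ independent. The *partite planted sparse vector problem* is to distinguish
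$$\text{null: } M=M_0\qquad\text{from}\qquad\text{planted: } M=M_0(\mathrm{Id}-\beta\beta^T)+v\beta^T .$$

**Hypothesis P.** *Let $m,K,D$ grow as fixed positive powers of $n$, with $m\le KD$ and $KD^3\le m^{2-\varepsilon}$ for a fixed $\varepsilon>0$. Then no polynomial-time test for this problem has both error probabilities tending to zero.*

Finding a sparse vector in a random subspace was studied by Demanet and Hand (2014) and Hopkins et al. (2016). For Bernoulli–Gaussian vectors of density $1/D$, Mao and Wein (2021) identify $KD^3\approx m^2$ as the spectral and low-degree threshold and conjecture hardness beyond it. Hypothesis P is a variant of their conjecture, and we do not claim that it follows from theirs. The magnitudes are continuous because lattice reduction solves discrete versions (Zadik et al. 2022). The next result shows that low-degree tests fail throughout the range of the hypothesis.

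**Proposition 3.1.** *Let $D\ge2$ and $\Delta D^2\le m$. Every polynomial $f(M)$ of degree at most $\Delta$ with mean zero and variance one under the null satisfies*
$$\{E_{\rm planted}f(M)\}^2\le\exp(CKD^3\Delta^2/m^2)-1 .$$
*In the range of Hypothesis P, this tends to zero for $\Delta=o(m^{\varepsilon/2})$.*

**Theorem 3.2.** *Assume Hypothesis P. Let $s>1$ and $m=\lfloor n^\mu\rfloor$ with $1/(4s+2)<\mu<1/(s+2)$, and put*
$$\zeta=\frac{1+2\mu(s-1)}{3s},\qquad\text{so that}\qquad \zeta>\max\Big(\frac1{2s+1},\,\mu\Big).$$
*For every $\varepsilon>0$, no polynomial-time estimator has $\mathcal R_{n,m}=O(n^{\zeta-1-\varepsilon})$. This holds even for one coefficient with a purely multiplicative correction, standard normal errors, and $T$ uniform on a known finite grid.*

The theorem places no restriction on the form of the estimator. Its proof encodes the support of $v$ in the zeros of the correction.

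Call an exponent $\mu\in(0,1]$ *free* for an estimator if $\mathcal R_{n,\lfloor n^\mu\rfloor}\le n^{-2s/(2s+1)+o(1)}$. For $s>1$ we have $1/(2s+1)<1/(s+2)$, so the lower bounds in Theorems 2.1 and 3.2 together cover every $\mu>1/(4s+2)$. Combining them with the upper bounds gives our main conclusion.

**Corollary 3.3.** *Consider model (1) under (C1)–(C3).*

1. *The exponent $\mu$ is free for some estimator if and only if $\mu\le1/(2s+1)$.*
2. *If $s\le1$, the same is true for polynomial-time estimators.*
3. *If $1<s\le2$, every $\mu\le1/(4s+2)$ is free for a polynomial-time estimator. Under Hypothesis P, no larger $\mu$ is.*

**Remark 2.** Take $s=2$ and $m=\lfloor n^{1/5}\rfloor$. The minimax risk is $n^{-24/30}$ up to a logarithm. Under Hypothesis P, no polynomial-time estimator attains $n^{-23/30-\varepsilon}$.

The setting of Theorem 3.2 becomes easy once the correction is kept away from zero, whatever zeros the guide has.

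**Proposition 3.4.** *Assume (1) and (C1)–(C3) with $q=0$, $a_0=0$ and $\inf_t|r_0(t)|\ge1/L$. For every $s>0$, some polynomial-time estimator has risk at most $C(\log n)^2\{n^{-2s/(2s+1)}+m/n\}$.*

That estimator repeatedly uses the current fit as a multiplicative guide and the original family as an additive one. Similar uses of positivity occur in pseudo-linear regression (Ljung 1977) and calibrated least squares (Agarwal et al. 2014).

## 4. Discussion

In the model considered here, a guide is statistically free until its dimension reaches the effective dimension of the smoother. For corrections with at most one derivative, this is achievable in polynomial time. For $1<s\le2$, and under Hypothesis P, the computational limit is the square root of that dimension. Proposition 3.4 shows that the hard examples depend on zeros of the multiplicative correction.

Several restrictions should be kept in mind.

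- The upper bounds concern the identity link and assume that $s$ and $L$ are known. We have not proved them for a general quasi-likelihood link.
- The thresholds are worst-case statements. The hard examples use an irregular guide family and a discrete index, and structured families such as polynomials may be easier.
- For $s>1$ we have not determined the exact polynomial-time rate throughout the range above the threshold. For $s>2$ we have only bracketed the threshold itself.
- The estimator was designed to establish a rate, and we have not studied its finite-sample performance.

## Appendix A

### A.1. Facts and Two Lemmas

We use the following standard facts.

**(F1)** Given $n$ independent copies of a variable with variance $V$, the median of $u\le n$ group means is within $C(Vu/n)^{1/2}$ of the mean with probability at least $1-e^{-cu}$.

**(F2)** The class $\mathcal H(s,L)$ has a $\delta$-net in the supremum norm of log-cardinality at most $C\delta^{-1/s}$, for $0<\delta\le1$.

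**(F3)** (Györfi et al. 2002, Theorem 11.3.) Suppose the regression function $\theta$ and the conditional variance are bounded by $L$. The least squares fit in a linear space $\mathcal V$, clipped to $[-L,L]$, has mean squared $L_2(P_T)$ error at most
$$C\frac{(1+\log n)\dim\mathcal V}n+8\inf_{f\in\mathcal V}\|f-\theta\|_{L_2(P_T)}^2 .$$

**(F4)** (Fano's inequality.) Suppose an event involving two random elements has probability at most $p_0$ under the product of their marginal laws. Its probability under the joint law is at most $(\mathcal I+\log2)/\log(1/p_0)$, where $\mathcal I$ is their mutual information.

**(F5)** On $\Lambda^lV$ we have $\|\mathsf e_x\|,\|\iota_x\|\le\|x\|$ and $\mathsf e_x^T\mathsf e_z=\langle x,z\rangle\mathrm{Id}-\iota_z^T\iota_x$. For any orthonormal basis $(x_i)$ of $V$, $\sum_i\|\iota_{x_i}w\|^2=l\|w\|^2$. A nonzero decomposable vector $w=z_1\wedge\dots\wedge z_l$ equals $\|w\|$ times a wedge of orthonormal vectors.

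The first lemma justifies the cut (3). It is in the spirit of the reduction criterion of Horodecki and Horodecki (1999).

**Lemma A.1.** *Let $Q\in\Lambda^lW$ be a unit vector with chain $V_1,\dots,V_h$, where $l\le p$. Let $w\in\Lambda^lW$ be decomposable, and let $w_i$ be its projection onto $\Lambda^lV_i$. Then*
$$\langle Q,w\rangle^2\le\gamma\sum_{i=1}^h\|w_i\|^2/\dim V_i .$$

*Proof.* Put $V_0=\{0\}$ and $w_0=0$. The form $\|\iota_xQ\|^2$ has trace $l$. Hence every $x\in V_i\ominus V_{i-1}$ with $\|x\|\le1$ satisfies
$$\|\iota_xQ\|^2\le l/(\dim V_{i-1}+1)\le2l/\dim V_i .$$
If $w_i\ne0$, write $w_i=\|w_i\|f_1\wedge\dots\wedge f_l$ with orthonormal $f_a\in V_i$. Replacing the $f_a$ by $P_{V_{i-1}}f_a$ one at a time turns $w_i$ into $w_{i-1}$. So $w_i-w_{i-1}$ is a sum of $l$ terms $\pm\|w_i\|\,x\wedge w'$, with $x$ as above and $\|w'\|\le1$. It follows that
$$|\langle Q,w_i-w_{i-1}\rangle|\le l\|w_i\|(2l/\dim V_i)^{1/2},$$
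which also holds if $w_i=0$. Sum over $i$, apply the Cauchy–Schwarz inequality, and use $2l^3h\le\gamma$. ∎

**Lemma A.2.** *Let $U$ have dimension $D$. Let $y,y'$ be independent and identically distributed in $U$, with mean $\vartheta$ and covariance at most $\mathrm{Id}$. Put $c=(D+\|y\|^2)^{-1/2}$, $u=cy$ and $\bar c=Ec$, and define $c',u'$ from $y'$. Let $0\preceq S\preceq\mathrm{Id}$ on $\Lambda^lU$, with $\operatorname{tr}S\le D$ and $l\le p$. Put $\Phi_x=\mathsf e_xS^{1/2}$ and $G=\bar c^2\|\Phi_\vartheta\|_F^2$. Then*

*(a) $(2D+\|\vartheta\|^2)^{-1}\le\bar c^2\le1/D$ and $\|Eu-\bar c\vartheta\|^2\le1/D$;*

*(b) $E\operatorname{tr}(\Phi_u^T\Phi_{u'})\ge G/2-1$;*

*(c) $E\|\Phi_u^T\Phi_{u'}\|_F^2\le36G+6+6p$.*

*Proof.* Write $u=c\vartheta+\xi$ with $\xi=c(y-\vartheta)$. Since $c^2\le1/D$, we have $E\xi\xi^T\preceq\mathrm{Id}/D$. Thus $\|E\xi\|^2\le1/D$ and $E\|\xi\|^2\le1$. The lower bound on $\bar c$ is Jensen's inequality. This proves (a).

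By independence, the left side of (b) equals $\|\bar c\Phi_\vartheta+\Phi_{E\xi}\|_F^2$. This is at least $G/2-\|E\xi\|^2\operatorname{tr}S\ge G/2-1$.

For (c), the bound $c\|\vartheta\|\le1+\|\xi\|$ gives $\|\vartheta\|^2Ec^2\le4$. Therefore $Ec^2\le6/(2D+\|\vartheta\|^2)\le6\bar c^2$. Decompose
$$\Phi_u^T\Phi_{u'}=c\,\Phi_\vartheta^T\Phi_{u'}+c'\Phi_\xi^T\Phi_\vartheta+\Phi_\xi^T\Phi_{\xi'} .$$
Since $\|\Phi_x\|\le\|x\|$, each of the first two terms has mean squared Frobenius norm at most $6G$. By (F5), the third equals
$$\langle\xi,\xi'\rangle S-(\iota_{\xi'}S^{1/2})^T(\iota_\xi S^{1/2}).$$
We have $E\langle\xi,\xi'\rangle^2\le1/D$, $\|S\|_F^2\le D$, $E\|\iota_{\xi'}S^{1/2}\|^2\le1$ and $E\|\iota_\xi S^{1/2}\|_F^2\le l\operatorname{tr}S/D\le p$. So the third term has mean squared Frobenius norm at most $2+2p$. The total is at most $3(12G+2+2p)$. ∎

### A.2. Proof of Theorem 2.1

We use a median-of-means comparison, as in Lugosi and Mendelson (2020). By (F2) and a volume bound for the $\alpha_j$, the class of coefficient vectors contains a supremum-norm net $\mathcal N$ of radius $Cn^{-s/(2s+1)}$ with
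$$\log|\mathcal N|\le C(n^{1/(2s+1)}+m\log n).$$
Put $\ell(f)=E[\{\mathbf X^T(f-\boldsymbol\theta)(T)\}^2]$, which is comparable to $\|f-\boldsymbol\theta\|_\rho^2$. For $f,f'\in\mathcal N$, the variable $\{Y-\mathbf X^Tf(T)\}^2-\{Y-\mathbf X^Tf'(T)\}^2$ has mean $\ell(f)-\ell(f')$ and variance at most $C\{\ell(f)+\ell(f')\}$.

Let $\hat\ell(f,f')$ be its median of means with $u=\lceil C\log(n|\mathcal N|)\rceil$ groups. If $u>n$ the upper bound is trivial. Otherwise (F1) gives, with probability at least $1-1/n$ and for all pairs,
$$|\hat\ell(f,f')-\ell(f)+\ell(f')|\le\tfrac12\{\ell(f)+\ell(f')\}+Cu/n .$$
Let $\hat f$ minimize $\max_{f'}\hat\ell(f,f')$ and let $f^*$ minimize $\ell$, both over $\mathcal N$. Then
$$\tfrac12\ell(\hat f)-\tfrac32\ell(f^*)-Cu/n\le\hat\ell(\hat f,f^*)\le\max_{f'}\hat\ell(f^*,f')\le\tfrac32\ell(f^*)+Cu/n .$$
Since the loss is bounded, the upper bound follows.

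For the lower bound take $T$ uniform, standard normal errors, independent random signs $X_1,\dots,X_q$, and $\theta_1=\dots=\theta_q=0$. With $r_0=0$, the classical Hölder lower bound is $cn^{-2s/(2s+1)}$. Next take $a_0=0$ and $r_0=1$, and let $\varphi$ consist of the indicators of $m$ equal intervals. Assouad's lemma applied to $\alpha_0\in\{\pm c(m/n)^{1/2}\}^m$ gives $cm/n$. Both arguments are in Tsybakov (2009, Chapter 2). ∎

### A.3. Proof of Theorem 2.2

Constants in this proof depend only on $p$. Define
$$\Psi=\sum_I\log\det H_I,\qquad \Xi_I=(\alpha^{\otimes|I|})^TH_I\,\alpha^{\otimes|I|},\qquad \Xi=\sum_I\Xi_I .$$
Put $w_{I,V}=\mathcal A_{I,V}\alpha^{\otimes|I|}$. This vector is decomposable, has norm at most one, and satisfies
$$\|w_{I,V}\|^2\le\|\Sigma_{I,V}\|\,\Xi_I . \tag{A1}$$
Also $\|\mathcal A_{I,V}\|^2\le p!$.

**Properties of the splitting.** If $V'\subset V$, then $\Sigma_{I,V'}$ is the compression of $\Sigma_{I,V}$ to $\Lambda^{|I|}V'$. The addition at the start of Step 1 ensures $\|\Sigma_{I,F}\|\le1$, and no $H_I$ changes afterwards in a completed pass. Exterior powers of orthogonal subspaces are orthogonal. Hence a block $U$ with label $(I,\lambda)$ and dimension $D$ satisfies
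$$\|\Sigma_{I,U}\|\le\lambda,\qquad \operatorname{tr}\Sigma_{I,U}\ge\kappa\lambda D,\qquad \|\Sigma_{I',U}\|\le\epsilon^{|I'|}\ \text{ if }|I'|>|I| . \tag{A2}$$
In particular $\omega_U\le1/\lambda\le\epsilon^{-|I|}$, $\|S_U\|\le1$ and $\operatorname{tr}S_U=\kappa D$. The remainder satisfies $\|\Sigma_{I,W}\|\le\epsilon^{|I|}$ for every $I$.

**Positivity and termination.** A cut changes $H_I$ to $H_I^{1/2}(\mathrm{Id}+xx^T-\Pi)H_I^{1/2}$, where $\|x\|^2=2\|\Sigma_{I,W}\|/\lambda>1$, $\Pi\succeq0$ and $\operatorname{tr}\Pi\le2\gamma\kappa J=1/4$. The new matrix is positive definite. Its determinant is multiplied by
$$\det(\mathrm{Id}-\Pi)\{1+x^T(\mathrm{Id}-\Pi)^{-1}x\}\ge3/2 .$$

Step 2 changes $H_I$ to $H_I^{1/2}(\mathrm{Id}+\eta\sum_U\Upsilon_U)H_I^{1/2}$. The sum is over the large blocks labelled by $I$, and
$$\Upsilon_U=\omega_UH_I^{-1/2}\mathcal A_{I,U}^T\Omega_U\mathcal A_{I,U}H_I^{-1/2}.$$
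The symmetric matrix $\Upsilon_U$ has the same nonzero eigenvalues as $S_U^{1/2}\Omega_US_U^{1/2}$. Since $\|\Omega_U\|\le2$, we obtain $\|\eta\sum_U\Upsilon_U\|\le2\eta N\le1/2$. So Step 2 preserves positive definiteness and lowers $\Psi$ by at most $2^pm^p$.

The additions at the start of Step 1 do not lower $\Psi$. Every modification raises $\|H_I\|$ by at most $C\epsilon^{-p}$. There are $KJ$ rounds, so at any time at which $n_c$ cuts have been made,
$$n_c\log(3/2)-2^pm^pKJ\le\Psi\le Cm^p\{J+\log(n_c+KJ)\}.$$
Since $\log m,\log K\le J$, this implies the deterministic bounds
$$n_c\le Cm^pKJ,\qquad \Psi\le Cm^pJ . \tag{A3}$$
In one pass of Step 1, each iteration that is not a cut lowers $\dim W$. All matrices have dimension at most $R^{p+1}$. The running time is therefore polynomial in $R$.

**The true parameter stays small.** By Lemma A.1, cuts do not increase $\Xi$. Each start of Step 1 increases it by at most $2^p$, and by (A3) there are at most $CJR^{p+1}$ starts.

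Now condition on everything before Step 2 of a round. Consider a large block $U$ with label $(I,\lambda)$, and write $w=w_{I,U}$ and $x=\sum_ir_{ki}A_{ki}\alpha$. By Lemma A.2(a),
$$\|Eu-\bar cP_Ux\|^2\le2(\|b_k\|^2+1)/D\le2B_k/D .$$
Independence of $u$ and $u'$ then gives
$$E\langle w,\Omega_Uw\rangle=\|Eu\wedge w\|^2-(4B_k/D)\|w\|^2\le2\|P_Ux\wedge w\|^2 .$$
We have $P_Ux\wedge w=\sum_{i\notin I}\pm r_{ki}w_{I\cup\{i\},U}$. By (A1) and (A2), the last bound is thus at most $2pR^2\epsilon^{|I|+1}\Xi$.

Multiply by $\eta\omega_U\le\eta\epsilon^{-|I|}$ and sum over the blocks. Step 2 multiplies $\Xi$ by at most $1+pR^2\epsilon$ in conditional mean. Since $\epsilon\le R^{-p-5}$, we have $KJpR^2\epsilon\le C$. Consequently, at the end of every Step 1,
$$E\Xi\le CJR^{p+1},\qquad\text{and so}\qquad R^2\epsilon\,E\Xi\le C .$$
Applying (A1) to the one-element sets $I$ bounds the signal in the remainder:
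$$E\|P_W\vartheta_k\|^2\le2B_k+2pR^2\epsilon\,E\Xi\le CB_k . \tag{A4}$$

**Growth of the determinant.** For a large block $U$, let $G_U$ be the quantity $G$ of Lemma A.2, with mean $P_U\vartheta_k$ and $S=S_U$. Conditionally on the past, parts (b) and (c) give
$$E\operatorname{tr}\Upsilon_U\ge G_U/2-1-4\kappa B_k\ge G_U/2-5B_k,$$
$$E\|\Upsilon_U\|_F^2\le2(36G_U+6+6p)+2(4B_k/D)^2\kappa D\le C_1(G_U+B_k).$$
For symmetric $\Upsilon$ with $\|\Upsilon\|\le1/2$, we have $\log\det(\mathrm{Id}+\Upsilon)\ge\operatorname{tr}\Upsilon-\|\Upsilon\|_F^2$. So the conditional mean increase of $\Psi$ in Step 2 is at least
$$\sum_U\big\{\eta(G_U/2-5B_k)-\eta^2NC_1(G_U+B_k)\big\}\ge\eta\sum_U(G_U/4-6B_k).$$
Initially $\Psi=0$, and no other operation lowers it. Summing over all cells and rounds and using (A3),
$$E\sum_{\text{all large blocks}}G_U\le\frac{Cm^pJ}\eta+24NJ\sum_kB_k\le CJ^2\Big(m^p+\sum_kB_k\Big). \tag{A5}$$

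**Decay of the unexplained signal.** After Step 3, the contribution of a large block $U$ to $\|P_F\vartheta_k\|^2$ is the squared distance from $P_U\vartheta_k$ to $U^0+\operatorname{span}(P_Uy'')$. There are two cases.

Suppose $\|P_U\vartheta_k\|^2\ge4D$. The contribution is at most $\|P_U(y''-\vartheta_k)\|^2$, whose conditional mean is at most $D\le\|P_U\vartheta_k\|^2/4$.

Suppose instead that $\|P_U\vartheta_k\|^2<4D$, so that $\bar c^2\ge1/(6D)$. By (F5), for $x\in U$,
$$\|\Phi_x\|_F^2=\kappa D\|x\|^2-\|\iota_xS_U^{1/2}\|_F^2 .$$
This form is nonnegative, has $U^0$ as an invariant subspace, and has eigenvalues at least $\kappa D/2$ on $U\ominus U^0$. Therefore $G_U\ge(\kappa/12)\operatorname{dist}(P_U\vartheta_k,U^0)^2$, and the contribution is at most $12G_U/\kappa$.

Blocks that are not large contribute nothing. Let $e_{k,t}$ be $E\|P_F\vartheta_k\|^2$ after $t$ rounds in cell $k$. The two cases and (A4) give
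$$e_{k,t}\le\tfrac14e_{k,t-1}+\frac{12}\kappa\,E\sum_{U\text{ in round }t}G_U+CB_k .$$
Here $4^{-J}e_{k,0}\le4^{-J}(2p^2R^2+2B_k)\le CB_k$ and $1/\kappa\le CJ^2$. Iterating, summing over $k$ and applying (A5), we obtain
$$\sum_ke_{k,J}\le CJ^4\Big(m^p+\sum_kB_k\Big).$$

Finally, the form defining $U^0$ has trace $|I|\kappa D$, so $\dim U^0\le2p$. At the end of cell $k$ we thus have $\dim F^\perp\le JN(4B_k+2p+1)\le CJ^2B_k$. The last copy of $y_k$ is independent of $F$, and hence
$$E\|\hat\vartheta_k-\vartheta_k\|^2\le e_{k,J}+E\dim F^\perp .$$
Summing over $k$ completes the proof. ∎

### A.4. Proof of Theorem 2.3

We may assume that $n$ is large. Put $\delta_k=(\log n)/n+\rho(\mathcal T_k)K^{-2s}$. Each coefficient of $\Gamma$ in the basis $\psi_k^0$ is the mean of a variable $\psi^0_{kl}(T)X_aX_b$ of bounded variance. Eigenvalue clipping is the Frobenius projection onto a convex set containing $\Gamma(t)$. Thus (F1) and Taylor's theorem show that, with probability at least $1-C/n$,
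$$\int_{\mathcal T_k}\|\hat\Gamma-\Gamma\|_F^2\,d\rho\le C\delta_k\quad\text{for all }k .$$
Condition on such a $\hat\Gamma$. We analyse the Poisson subsamples as if the supply of observations were unlimited. The two exceptional events have probability $O(1/n)$ and the loss is bounded, so they add $O(1/n)$ to the risk.

Let $\tilde\theta=(\hat\Gamma^{-1}\Gamma\boldsymbol\theta)_j$. Then $E\{f(T)Z\}=\int f\tilde\theta\,d\rho$ and $|\tilde\theta-\theta_j|\le C\|\hat\Gamma-\Gamma\|_F$. Expanding $a_j$ and $r_j$ about $t_k$ gives, on $\mathcal T_k$,
$$\tilde\theta(t)=\sum_{i=1}^p\frac{(t-t_k)^{i-1}}{(i-1)!}\big\{a_j^{(i-1)}(t_k)+r_j^{(i-1)}(t_k)\,g_j(t)\big\}+\mathrm{rem}(t),\qquad \int_{\mathcal T_k}\mathrm{rem}^2d\rho\le C\delta_k .$$

Poisson sampling makes the summaries independent across cells. It also gives
$$Ey_k=\frac{\sqrt\nu}\sigma\int\psi_k\tilde\theta\,d\rho,\qquad \operatorname{cov}(y_k)=\sigma^{-2}E\{\psi_k(T)\psi_k(T)^TZ^2\}\preceq\mathrm{Id}.$$
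Since $\psi_k$ is orthogonal to the polynomials of degree less than $p$, model (2) holds with
$$\alpha=\frac{\alpha_j}n,\qquad A_{ki}=\int(t-t_k)^{i-1}\psi_k\varphi^Td\rho,\qquad r_{ki}=\frac{n\sqrt\nu\;r_j^{(i-1)}(t_k)}{\sigma\,(i-1)!},\qquad B_k=1+C\nu\delta_k .$$
The bounds on $A_{ki}$ and $b_k$ follow from Bessel's inequality, and $|r_{ki}|\le R$.

Decompose the error of (4) along $\psi^0_k$, along $\psi_k$, and orthogonally to both. Clipping cannot increase the distance to $\theta_j$, so Theorem 2.2 gives
$$E\|\hat\theta_j-\theta_j\|_\rho^2\le C\sum_k\Big\{\frac{1+E\|\hat\vartheta_k-\vartheta_k\|^2}\nu+\delta_k\Big\}\le C(\log n)^4\Big\{\frac{m^p+K}\nu+\frac{K\log n}n+K^{-2s}\Big\}.$$
Since $\nu$ is of order $n/\log n$, summing over $j$ proves the theorem. ∎

### A.5. Proof of Proposition 3.1

The first step follows the calculation of Mao and Wein (2021, Lemma 6.4). Let $h_{\mathbf i}$ be the orthonormal Hermite polynomials. Given $(\beta,v)$, the rows $M_a$ are independent and
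$$E\exp(z^TM_a-\|z\|^2/2)=\exp\{v_az^T\beta-(z^T\beta)^2/2\}.$$
Comparing coefficients gives $E\{h_{\mathbf i}(M_a)\mid\beta,v\}=(|\mathbf i|!/\mathbf i!)^{1/2}\beta^{\mathbf i}h_{|\mathbf i|}(v_a)$. Let $\beta'$ be an independent copy of $\beta$. Parseval's identity and the multinomial theorem yield
$$1+\sup_f(E_{\rm planted}f)^2=\sum_{l\le\Delta}E\langle\beta,\beta'\rangle^l\sum_{\mathbf i\in\mathbb N^{KD},\,|\mathbf i|=l}\{Eh_{\mathbf i}(v)\}^2 .$$
The odd moments of $\langle\beta,\beta'\rangle$ vanish, and its even moments are at most $(l/m)^{l/2}$. Since the groups are independent, the right side is at most $\mathcal G\{(\Delta/m)^{1/2}\}^K$, where
$$\mathcal G(x)=\sum_{\mathbf i\in\mathbb N^D}x^{|\mathbf i|}\{Eh_{\mathbf i}(w)\}^2$$
and $w$ is one group of $v$.

For an independent copy $w'$, Mehler's formula gives
$$\mathcal G(x)=(1-x^2)^{-D/2}\,E\exp\Big\{\frac{2x\langle w,w'\rangle-x^2(\|w\|^2+\|w'\|^2)}{2(1-x^2)}\Big\}.$$
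The inner product vanishes with probability $1-1/D$ and is always at most $3D/2$. Hence $\mathcal G(1/D)\le1+C/D$.

The vector $w$ is symmetric with identity covariance, so the terms of orders one to three in $\mathcal G$ vanish. All coefficients are nonnegative. For $x\le1/D$ we therefore have
$$\mathcal G(x)-1\le(xD)^4\{\mathcal G(1/D)-1\}\le Cx^4D^3 .$$
Take $x=(\Delta/m)^{1/2}$. ∎

### A.6. Proof of Theorem 3.2

Suppose that a polynomial-time estimator has risk $O(n^{\zeta-1-\varepsilon})$. We build a test that contradicts Hypothesis P. We take $q=0$. For larger $q$, append independent random signs as covariates with zero coefficients.

**Parameters.** Put $x_0=(1-2\mu)/(2s)$ and $y_0=(2\mu-x_0)/3$. Both are positive, and
$$x_0+3y_0=2\mu,\qquad x_0+y_0=\zeta,\qquad 2sx_0+2y_0=1-\zeta .$$
Also $\mu<\zeta<1/(s+2)$. For a sufficiently small fixed $e>0$ and a small constant $c_0$, let
$$K=\lceil n^{x_0+e}\rceil,\qquad D=\lceil n^{y_0-2e/3}\rceil,\qquad \tau=c_0K^{-s}/D .$$
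For large $n$ we have $m\le KD\le\sqrt n$ and $KD^3\le m^{2-e/2}$, so Hypothesis P applies. Moreover,
$$n^{\zeta-1-\varepsilon}=o(\tau^2),\qquad n\tau^2/(KD)=O(n^{-(2s-1)e})\to0 . \tag{A6}$$

**An orthogonal matrix.** Define the $D\times D$ matrix $\mathcal O$ by
$$\mathcal O_{ij}=\frac1{D\sin\{\pi(i-j+1/2)/D\}} .$$
Summing a geometric series over $l=-(D-1)/2,\dots,(D-1)/2$, in unit steps, gives
$$(-1)^{i-j}\mathcal O_{ij}=D^{-1}\sum_l\exp\{2\pi\sqrt{-1}\;l(i-j+1/2)/D\}.$$
The matrix on the right is a diagonal unitary matrix conjugated by a unitary Fourier matrix. Hence the real matrix $\mathcal O$ is orthogonal.

**The test.** Given $M$, apply $\mathcal O$ to each group of $D$ rows. Call the resulting rows $M'_{ki}$, and let $\ell=\max_{k,i}\|M'_{ki}\|$. Draw independent uniform signs $z_{ki}$. Let $\rho$ be uniform on the $KD$ points
$$t_{ki}=(k-1+u_i)/K,\qquad u_i=\tfrac14+\tfrac i{2D}.$$
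Define $\varphi(t_{ki})=z_{ki}M'_{ki}/\ell$, and set $\varphi=0$ elsewhere. Let $\theta^*(t_{ki})=\tau z_{ki}$. Simulate $n$ observations with $T\sim\rho$ and $Y=\theta^*(T)+N(0,1)$.

Run the estimator on $\varphi$, $\rho$ and this sample. Declare "planted" if $\|\hat\theta-\theta^*\|_\rho^2<\tau^2/4$. All the integrals involved are finite sums, so the test runs in polynomial time.

**The planted case.** Here $M\beta=v$. Let group $k$ of $v$ have its nonzero entry $v_k^*$ in position $j_k$. With $\alpha=\ell\beta/\sqrt{2D}$, the guide $g=\alpha^T\varphi$ satisfies
$$g(t_{ki})=\frac{z_{ki}\,v_k^*}{\sqrt{2D}\;D\sin\{\pi(i-j_k+1/2)/D\}} .$$
Since $|\mathcal O_{ij}|\le1$, we have $|g|\le1$. Also $\|\alpha\|\le\|M\|_F$ and $E\|M\|_F^2=KDm\le n$. Thus $\|\alpha\|\le n$ with probability tending to one.

Fix a smooth function $\chi$ with compact support in $(0,1)$ that equals one on $[1/4,3/4]$. For $t=(k-1+u)/K$ with $0\le u\le1$, define
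$$r(t)=c_0K^{-s}\,\frac{\sqrt{2D}}{v_k^*}\,\chi(u)\sin\Big\{2\pi(u-u_{j_k})+\frac\pi{2D}\Big\}.$$
The factor $\sqrt{2D}/|v_k^*|$ is at most two. So $r$ is smooth, and its $i$th derivative is bounded by $Cc_0K^{i-s}$ for $i\le p$. It follows that $r\in\mathcal H(s,L)$ if $c_0$ is small enough.

At the grid points the two sine factors cancel:
$$r(t_{ki})\,g(t_{ki})=\tau z_{ki}=\theta^*(t_{ki}).$$
On the event $\|\alpha\|\le n$, the simulated sample therefore follows model (1) with $a_0=0$ and $\Gamma=1$, and (C1)–(C3) hold. By Markov's inequality and (A6), the test declares "planted" with probability tending to one.

**The null case.** Since $\mathcal O$ is orthogonal, the rows $M'_{ki}$ are independent standard Gaussian vectors. The signed rows $z_{ki}M'_{ki}$ are then independent of $z$, and so is $\varphi$.

The mutual information between $z$ and the entire input of the estimator is therefore at most $n\tau^2/2$. Indeed, this is the Kullback–Leibler divergence of the sample, given $z$, from a sample with zero mean function.

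If $\|\hat\theta-\theta^*\|_\rho^2<\tau^2/4$, then the sign of $\hat\theta$ differs from $z$ at fewer than $KD/4$ grid points. Were $z$ independent of $\hat\theta$, Hoeffding's inequality would bound the probability of this by $e^{-KD/8}$. By (F4) and (A6), the test declares "planted" with probability at most
$$\frac{4n\tau^2+8\log2}{KD}\to0 .$$
Both error probabilities tend to zero, which contradicts Hypothesis P. ∎

### A.7. Proof of Proposition 3.4

Write $\theta=rg$. Divide $[0,1]$ into $K_0$ equal intervals, and on the interval with centre $t^*$ put $w(t)=r(t^*)/r(t)$. Choose the constant $K_0=K_0(s,L)$ so that $|1-w|\le1/5$.

Refine this partition into $K$ equal cells, with $K$ of order $n^{1/(2s+1)}$. Let $\mathcal P$ be the piecewise polynomials of degree less than $p$ on these cells. Since $|r|\ge1/L$, the function $1/r$ belongs to $\mathcal H(s,C)$. So some $w_1\in\mathcal P$ approximates $1-w$ uniformly within $CK^{-s}$.

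Given a current fit $f$ with $|f|\le L$, let $\mathcal V(f)$ be spanned by $f\mathcal P$ and the restrictions of $\varphi_1,\dots,\varphi_m$ to the $K_0$ coarse intervals. Its dimension is at most $pK+K_0m$. It contains $w\theta$, which equals $r(t^*)g$ on each coarse interval. It therefore contains $w\theta+w_1f$, and pointwise
$$|w\theta+w_1f-\theta|\le\tfrac15|f-\theta|+CK^{-s}.$$

Split the sample into $\lceil3\log n\rceil$ parts of nearly equal size, and start from $f_0=0$. Let $f_i$ be the least squares fit in $\mathcal V(f_{i-1})$ on the $i$th part, clipped to $[-L,L]$. By (F3), the errors $e_i=E\|f_i-\theta\|^2_{L_2(P_T)}$ satisfy
$$e_i\le\tfrac{16}{25}\,e_{i-1}+CK^{-2s}+C(K+m)(\log n)^2/n .$$
After the last step the initial error contributes $O(1/n)$. The norms of $L_2(P_T)$ and $L_2(\rho)$ are equivalent by (C3), which gives the stated bound. ∎
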